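# Learning Scale-Invariant Similarity by Asking Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a second answer to each question can turn an intractable crowdsourcing problem into an easy one. The problem is to learn the scale-invariant triplet model of Tamuz et al., with regularizer $\mu$, when objects have $d$ features and the metric on those features is unknown. If the crowd follows the model and each triple receives two independent answers, a polynomial-time algorithm has regret $O(\sqrt{dT\log(T/\mu)})$. For $\mu\le d^{-8}$ and $d\le T/\log(1/\mu)\le d^3$, this is optimal up to a constant factor. With one answer per triple, logarithmic dependence on $1/\mu$ remains statistically possible. However, assuming Learning With Errors is hard, a polynomial-time learner that must reach inverse-polynomial error on every distribution then needs a number of triples essentially linear in $1/\mu$. This exponent is tight.

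## 1. Introduction

Tamuz, Liu, Belongie, Shamir and Kalai (2011) learn similarity by showing a crowd member an object $a$ and asking which of $b$ and $c$ it resembles more. In their *relative model*, the answer is $b$ with probability

$$p^a_{bc}=\frac{\mu+\delta_{ac}}{2\mu+\delta_{ab}+\delta_{ac}},\tag{1}$$

where $\delta$ denotes squared distance. At $\mu=0$ only ratios of distances matter, so the model treats fine distinctions and coarse ones alike. The regularizer $\mu>0$ sets the scale at which this invariance stops.

The log-loss of (1) is not convex. Tamuz et al. prove that stochastic gradient descent nevertheless succeeds when the crowd follows the model, and their proof covers a general problem that they call *relative regression*. The bound is polynomial in $1/\mu$, so it degrades just as the model becomes scale-invariant. This leaves a basic question open: can the scale-invariant model be learned efficiently?

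There is reason to expect that it can. For noisy halfspaces, rescaling removes the perceptron's polynomial dependence on the margin (Blum et al., 1998). We show that here the outcome depends on a choice in the design of the experiment, namely how many people answer each question.

### 1.1 One answer versus two answers

Let objects be feature vectors in $\mathbb R^d$, with $\delta_{ab}=(a-b)^TW(a-b)$ for an unknown positive semidefinite $W$. Suppose the crowd follows (1) and triples are drawn from an arbitrary distribution. The table gives the number of triples that suffices to predict $p^a_{bc}$ with mean squared error $\epsilon$. We write $\ell=\log(d/(\epsilon\mu))$.

| Answers per triple | Running time | Triples |
|---|---|---|
| one | unbounded | $O(d^2\ell/\epsilon)$ |
| one | polynomial | $O(d^{5/2}\ell/(\epsilon\mu))$ |
| two | polynomial | $O(d\ell/\epsilon^2)$ |

Under the Learning With Errors (LWE) assumption, the exponent of $1/\mu$ in the middle row cannot be lowered when $\epsilon$ is any fixed inverse power of $d$. For example, take $\mu=d^{-\log d}$ and $\epsilon=d^{-0.01}$. Then $\tilde O(d^{1.02})$ doubly answered triples suffice, while no polynomial-time learner succeeds with any polynomial number of singly answered ones.

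The two-answer algorithm handles relative regression in general, and a variant tolerates crowds that deviate from the model by a known amount. For the original crowd kernel on $n$ featureless objects, its regret is $O(\sqrt{nT\log(T/\mu)})$ at any rank. Our lower bounds concern the model with features.

## 2. Benefits of repetition

Here is why one extra answer helps. Write the model as $p(w)=w\cdot x/S(w)$, where $S(w)=w\cdot(x+x')$. Let $w^*$ be the true parameter, $f=p(w^*)$ the true probability, and $p=p(w)$ the current prediction. Given an answer $y$, the gradient of the log-loss is a positive multiple of

$$g=(y-p)\,\frac{p\,(x+x')-x}{S(w)},\qquad\text{for which}\qquad \mathbf E[g\cdot(w-w^*)]=\frac{S(w^*)}{S(w)}(f-p)^2 .$$

This identity is the core of the analysis of Tamuz et al. An error yields progress, but the progress is discounted by the ratio of the true scale to the estimated scale. That ratio can be of order $\mu$.

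Now replace the second occurrence of $p$ by an independent answer $y'$:

$$g=(y-p)\,\frac{y'(x+x')-x}{S(w)},\qquad\text{for which}\qquad \mathbf E[g\cdot(w-w^*)]=(f-p)^2 .$$

The scale has cancelled. When the two people agree, a step along $-g$ shrinks the distance from $a$ to the object they chose. When they disagree, it enlarges one of the two distances. Two answers are far too few to estimate $f$ on any one triple, and the algorithm never tries to.

## 3. Related work

Sample bounds for triplet embedding and triplet metric learning are known when the answer probability depends on the *difference* $\delta_{ac}-\delta_{ab}$ (Jain, Jamieson and Nowak, 2016; Jain, Mason and Nowak, 2017). With a logistic link these models are convex, but they are not scale-invariant. For relative regression, the closest result is Lemma 1 of Tamuz et al.

The value of repeated labels is usually assessed statistically. Khetan et al. (2018) and Dorner and Hardt (2024) describe settings where single labels are the best use of a budget. Cheng, Asi and Duchi (2022) and Cheng and Duchi (2025) establish benefits of several labels for calibration and consistency. Yi et al. (2016) show, in an oracle model, that more accurate labels narrow a statistical–computational gap. We know of no earlier superpolynomial separation between one and two labels for a standard, correctly specified model.

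Our algorithm combines the identity above with known tools. Multiplying two independent residuals is the double sampling of Baird (1995); see also Frongillo et al. (2019) and Johnson et al. (2024). Online learning with a self-concordant barrier is due to Abernethy, Hazan and Rakhlin (2008). Log-determinant regularization for metrics appears in Davis et al. (2007).

Our reduction views LWE samples as points near parallel hyperplanes, following Bruna et al. (2021) and Gupte et al. (2022). This view has given hardness for periodic neurons (Song et al., 2021) and for halfspaces with Massart or agnostic noise (Diakonikolas et al., 2022; Tiegel, 2023). Blurring distant hyperplanes by randomizing their spacing appears in Diakonikolas and Kane (2022) and Diakonikolas et al. (2022). In the halfspace problems the reduction may choose the noise. Here it must reproduce the prescribed probabilities (1), and we blur every hyperplane but one to do so.

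## 4. Preliminaries

In *relative regression* we are given a compact convex set $\mathcal W\subset\mathbb R^N$ and a margin $\alpha\in(0,1]$. A question is a pair $(x,x')$ with $w\cdot x,\ w\cdot x'\in[\alpha,1]$ for all $w\in\mathcal W$. For the question on round $t$, define

$$S_t(w)=w\cdot(x_t+x_t'),\qquad p_t(w)=\frac{w\cdot x_t}{S_t(w)}.$$

On each of $T\ge2$ rounds the learner sees a question, which may depend on the past, and predicts $\hat p_t\in[0,1]$. It then receives one answer $y_t$ or two answers $y_t,y_t'$. Conditioned on the past and the question, the answers are independent bits with mean $f_t$. We write $\mathbf E_t$ for this conditional expectation. The crowd *follows the model* if $f_t=p_t(w^*)$ for one fixed $w^*\in\mathcal W$. We assume this everywhere except in Theorem 1(b).

Two instances concern us. In both, $\mu\in(0,1]$ is known.

- **Feature model.** Objects lie in the unit ball of $\mathbb R^d$, $d\ge2$, and $0\preceq W\preceq I$. Set $w=(1,W)$, $x=\frac15(\mu,(a-c)(a-c)^T)$ and $x'=\frac15(\mu,(a-b)(a-b)^T)$. This gives (1), with $\alpha=\mu/5$.
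- **Crowd kernel.** The formulas are the same, but the objects are the basis vectors of $\mathbb R^n$, and $W$ is a kernel $K\succeq0$ with unit diagonal.

Performance is measured by

$$\mathrm{Reg}_T=\mathbf E\sum_{t\le T}\mathrm{KL}(f_t\,\|\,\hat p_t),\qquad \mathrm{Err}_T=\mathbf E\sum_{t\le T}(f_t-\hat p_t)^2 .$$

The first is the expected excess log-loss. Pinsker's inequality gives $\mathrm{Err}_T\le\mathrm{Reg}_T/2$.

A learner has *error $\epsilon$ from $T$ triples* if, for every parameter and every distribution on triples, it sees $T$ independent answered triples and then predicts a fresh one with expected squared error at most $\epsilon$. Its predictions need not have the form (1). An online learner stopped at a uniformly random round has error $\mathrm{Err}_T/T$.

Let $R$ be a $\nu$-self-concordant barrier on the relative interior of $\mathcal W$. Derivatives are taken within the affine hull, and
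$$\|g\|_w^*=\sup\{g\cdot h:\ h^T\nabla^2R(w)h\le1\}.$$
We use three standard facts, valid at every relative interior point $w$ (Nesterov and Nemirovskii, 1994, Ch. 2; Nesterov, 2004, Ch. 4).

- **(B1)** If $h^T\nabla^2R(w)h\le1$, then $w\pm h\in\mathcal W$.
- **(B2)** If $\Phi-R$ is linear and $\lambda=\|\nabla\Phi(w)\|_w^*\le2/3$, then $\Phi(w)-\min\Phi\le-\lambda-\log(1-\lambda)\le\lambda^2$.
- **(B3)** For $u\in\mathcal W$ and $\tau\in(0,1]$, we have $R((1-\tau)u+\tau w)\le R(w)+\nu\log(1/\tau)$.

For the feature model we take $R=-\log\det W-\log\det(I-W)$, with $\nu=2d$. For the crowd kernel we take $R=-\log\det K$, with $\nu=n$.

## 5. Our algorithm

Let $\Lambda=1+\nu\log(T/\alpha)$, $\eta=\sqrt{\Lambda/T}$ and $\kappa=4\eta$. The algorithm maintains the function $\Phi_t(w)=R(w)+\eta\sum_{s\le t}g_s\cdot w$. For $t=1,\dots,T$:

- Find an approximate minimizer $w_t$ of $\Phi_{t-1}$, with $\|\nabla\Phi_{t-1}(w_t)\|^*_{w_t}\le1/(6T)$.
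- Put $p_t=p_t(w_t)$ and predict $\hat p_t=(p_t+\kappa)/(1+2\kappa)$.
- Receive $y_t,y_t'$ and set
$$g_t=\frac{y_t-p_t}{p_t(1-p_t)+\kappa}\;r_t(y_t'),\qquad\text{where}\quad r_t(z)=\frac{z\,x_t'-(1-z)\,x_t}{S_t(w_t)}.$$

The first step takes $O(\log T)$ damped Newton iterations from the previous point. In both of our instances the algorithm therefore runs in polynomial time.

A real crowd will not follow (1) exactly. If it deviates by at most a known $\rho\in[0,1]$, we use a *robust variant*. This variant takes $\eta=\frac16\min(1,\sqrt{\Lambda/T})$, predicts $\hat p_t=p_t$, and sets

$$g_t=(y_t-p_t)\big(r_t(y_t')+r_t(p_t)\big)-\rho^2\,\frac{x_t+x_t'}{S_t(w_t)} .$$

### 5.1 Regret guarantee

**Theorem 1.** *Consider relative regression with two answers per question.*

*(a) If the crowd follows the model, the algorithm has $\mathrm{Reg}_T\le20\sqrt{\Lambda T}$.*

*(b) If some fixed $w^*\in\mathcal W$ satisfies $|f_t-p_t(w^*)|\le\rho$ on every round, the robust variant has $\mathrm{Err}_T\le\rho^2T+8\sqrt{\Lambda T}$.*

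The proof is in Appendix A. Part (a) gives regret $O(\sqrt{dT\log(T/\mu)})$ for the feature model and $O(\sqrt{nT\log(T/\mu)})$ for the crowd kernel.

Part (b) also covers exact scale invariance. Suppose the crowd follows the feature model with $\mu=0$, and every triple asked has $\delta_{ab}+\delta_{ac}\ge2^{-B}$ for a known $B\ge0$. Using $\mu=2^{-B}/T$ changes each probability by at most $1/T$. Hence $\mathrm{Err}_T=O(\sqrt{dT(B+\log T)})$.

### 5.2 Optimality

**Theorem 2.** *In the feature model, let $\mu\le d^{-8}$ and $d\le T/\log(1/\mu)\le d^3$. For every online learner with two answers per triple, whatever its running time, there are a matrix $W^*$ and a sequence of triples on which*
$$\mathrm{Err}_T=\Omega\Big(\sqrt{dT\log(1/\mu)}\Big).$$

In this range $\log(T/\mu)=O(\log(1/\mu))$. So Theorem 1(a) is tight up to an absolute constant, for both losses. The proof is in Appendix B.

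## 6. Learning from single answers

Let $\chi$ be the distribution obtained by rounding a real variable with density proportional to $e^{-\pi z^2/(9m)}$ to the nearest integer. Draw a secret $s\sim\chi^m$. An *LWE sample* is a vector $(h,\ s\cdot h+e)\in\mathbb Z_q^{m+1}$, where $h$ is uniform in $\mathbb Z_q^m$ and $e\sim\chi$ is independent.

**LWE assumption.** *Let $q=q(m)\ge m$ be prime, polynomially bounded and efficiently computable. No randomized polynomial-time algorithm distinguishes a stream of LWE samples from a stream of uniform vectors with advantage $1/2$ for all large $m$.*

This is the standard polynomial-modulus assumption, in the short-secret form of Applebaum et al. (2009). If it fails, there are efficient quantum algorithms that approximate worst-case lattice problems within polynomial factors (Regev, 2009).

**Theorem 3.** *Assume LWE. Fix an integer $k\ge1$, a constant $\gamma>0$, and an efficiently computable $\mu=\mu(d)\le d^{-k-\gamma}$. In the feature model, no learner running in time $\mathrm{poly}(d)$ has error $d^{-\gamma}$ from $d^k$ singly answered triples for all large $d$. This holds even if $W^*$ has rank one and $b,c$ are the same in every triple.*

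The proof is in Appendix C. If $\mu$ is superpolynomially small, the theorem applies for every $k$ and excludes all polynomial-time learners. Taking $\mu$ of order $d^{-k-\gamma}$ with $k$ large excludes polynomial-time learners that use $d^{C}\mu^{-\theta}$ triples, for any constants $C$ and $\theta<1$.

The next theorem shows that the exponent $1$ is attained, and that the obstacle is purely computational.

**Theorem 4.** *In the feature model with one answer per triple, a polynomial-time learner achieves $\mathrm{Err}_T=O(\mu^{-1}d^{5/2}\log T)$. A learner with unbounded time achieves $\mathrm{Reg}_T\le d^2\log(3T/\mu)+8$.*

The proof is in Appendix D.

### 6.1 Scope of the lower bound

Theorem 3 uses a specially constructed distribution and an inverse-polynomial error. We do not know whether it extends to constant error. No such superpolynomial bound is possible for the featureless crowd kernel, where there are fewer than $n^3$ triples and each can be estimated separately.

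## Appendix A. Proof of Theorem 1

### A.1 Analysis

We first adapt the barrier analysis of Abernethy et al. (2008). Because $x_t$ and $x_t'$ are positive on $\mathcal W$, their local norms are bounded without reference to $\alpha$.

**Lemma 1.** *Suppose $g_t=\beta_tx_t+\beta_t'x_t'$, and let $G_t=|\beta_t|\,w_t\cdot x_t+|\beta_t'|\,w_t\cdot x_t'$. If $\eta G_t\le1/2$ for all $t$, then every $w^*\in\mathcal W$ satisfies*
$$\sum_t g_t\cdot(w_t-w^*)\le\eta\sum_tG_t^2+\frac\Lambda\eta .$$

*Proof.* If $h^T\nabla^2R(w_t)h\le1$, then (B1) gives $(w_t-h)\cdot x_t\ge0$. Thus $\|x_t\|^*_{w_t}\le w_t\cdot x_t$, and likewise for $x_t'$. It follows that $\|g_t\|_{w_t}^*\le G_t$, so
$$\|\nabla\Phi_t(w_t)\|^*_{w_t}\le\eta G_t+\frac1{6T}\le\frac23 .$$
By (B2),
$$\min\Phi_t\ \ge\ \Phi_t(w_t)-\eta^2G_t^2-\frac1{3T}\ \ge\ \min\Phi_{t-1}+\eta\,g_t\cdot w_t-\eta^2G_t^2-\frac1{3T}.$$

Let $w_0$ minimize $R$. Put $\tau=\alpha/T$ and $u=(1-\tau)w^*+\tau w_0$. Sum the last display over $t$, and use $\min\Phi_T\le\Phi_T(u)$ together with (B3). This gives
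$$\eta\sum_tg_t\cdot(w_t-u)\le\eta^2\sum_tG_t^2+\nu\log\frac T\alpha+\frac13 .$$
Finally,
$$\eta\,|g_t\cdot(u-w^*)|\le\eta\tau(|\beta_t|+|\beta_t'|)\le\frac{\eta\tau G_t}{\alpha}\le\frac1{2T}.$$
So replacing $u$ by $w^*$ costs at most $1/2$. ∎

### A.2 Proof

Write $\Delta_t=f_t-p_t$. For all $z$ and $w$,
$$r_t(z)\cdot w=\frac{S_t(w)}{S_t(w_t)}\big(z-p_t(w)\big).\tag{2}$$

**Part (a).** Let $v_t=p_t(1-p_t)+\kappa$. By (2) and the independence of the two answers,
$$\mathbf E_t[g_t\cdot w_t]=\Delta_t^2/v_t,\qquad \mathbf E_t[g_t\cdot w^*]=0 .$$

Since $r_t(1)=x_t'/S_t(w_t)$ and $r_t(0)=-x_t/S_t(w_t)$, we have $G_t=|y_t-p_t|\,|y_t'-p_t|/v_t$. Hence $\eta G_t\le\eta/\kappa=1/4$. Moreover,
$$\mathbf E_t(y_t-p_t)^2=p_t(1-p_t)+(1-2p_t)\Delta_t\le v_t+|\Delta_t| .$$
Using independence again, and $v_t\ge4\eta$,
$$\eta\,\mathbf E_tG_t^2\le\eta\Big(1+\frac{|\Delta_t|}{v_t}\Big)^2\le2\eta+\frac{\Delta_t^2}{2v_t}.$$
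Taking expectations in Lemma 1 and rearranging,
$$\mathbf E\sum_t\frac{\Delta_t^2}{v_t}\le4\eta T+\frac{2\Lambda}\eta=6\sqrt{\Lambda T}.$$

The KL divergence is at most the $\chi^2$ divergence (Lemma 2 of Tamuz et al.), so
$$\mathrm{KL}(f_t\|\hat p_t)\le\frac{(f_t-\hat p_t)^2}{\hat p_t(1-\hat p_t)}=\frac{(\Delta_t+\kappa(2f_t-1))^2}{v_t+\kappa^2}\le\frac{2\Delta_t^2}{v_t}+2\kappa .$$
Summing gives $\mathrm{Reg}_T\le12\sqrt{\Lambda T}+8\sqrt{\Lambda T}$.

**Part (b).** If $T<\Lambda$, then $\mathrm{Err}_T\le T\le\sqrt{\Lambda T}$. So assume $T\ge\Lambda$, and let $p_t^*=p_t(w^*)$. By (2), $\mathbf E_t[g_t\cdot w_t]=\Delta_t^2-\rho^2$. Also by (2), $\mathbf E_t[g_t\cdot w^*]$ is a positive multiple of
$$(f_t-p_t)(f_t+p_t-2p_t^*)-\rho^2=(f_t-p_t^*)^2-(p_t-p_t^*)^2-\rho^2\le0 .$$
The three terms of $g_t$ contribute at most $1$, $1/2$ and $1$ to $G_t$. So $G_t\le3$ and $\eta G_t\le1/2$. Lemma 1 gives
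$$\mathrm{Err}_T-\rho^2T\le9\eta T+\Lambda/\eta\le8\sqrt{\Lambda T}.\qquad∎$$

## Appendix B. Proof of Theorem 2

We hide independent signs at many scales and apply Assouad's method. Let
$$J=\lfloor d/2\rfloor,\qquad L=\big\lfloor\tfrac14\log_3(1/\mu)\big\rfloor,\qquad k=\min\Big(J,\big\lfloor\sqrt{T/(JL)}\big\rfloor\Big).$$
The hypotheses give $L,k\ge1$, $L=\Theta(\log(1/\mu))$ and $k=\Theta(\sqrt{T/(dL)})$.

Draw independent uniform sign matrices $A_1,\dots,A_L\in\{\pm1\}^{k\times J}$. Put $A=\sum_l3^{-l}A_l$ and $A_{<l}=\sum_{l'<l}3^{-l'}A_{l'}$. Let $M=\frac1d[\,I_k,\,-A\,]$ and $W^*=M^TM$, padded with zeros to dimension $d$. Then $0\preceq W^*\preceq I$.

The questions come in stages $l=1,\dots,L$. In stage $l$, for each $i\le k$ and $j\le J$, the following triple is asked $k$ times:
$$a=0,\qquad b,c=\tfrac1d\big(A_{<l}\,e_j\pm3^{1-l}\sqrt k\,e_i,\ \ e_j\big).$$
These objects lie in the unit ball. The stages use $LJk^2\le T$ rounds, and any remaining rounds are filled arbitrarily.

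Let $z=\sum_{l'\ge l}3^{l-l'}A_{l'}e_j$. Its entries have modulus in $[\frac12,\frac32]$ and the same signs as $A_le_j$. We have $Mb,Mc=d^{-2}3^{-l}(\pm3\sqrt k\,e_i-z)$. So the true probability $f$ satisfies
$$2f-1=\frac{6\sqrt k\,z_i}{9k+\|z\|^2+\mu d^49^l},\tag{3}$$
where $\mu d^49^l\le d^4\sqrt\mu\le1$. Therefore $2f-1$ has the sign of $A_l(i,j)$, and
$$\frac1{5\sqrt k}\le|2f-1|\le\frac45 .$$

Now flip the single sign $A_l(i,j)$. The questions of stages $l'\le l$ do not change, and their probabilities change only in column $j$. In stage $l'$, both $z_i$ and $\|z\|^2$ move by $O(3^{l'-l})$. By (3), the probability moves by $O(3^{l'-l}k^{-1/2})$ in row $i$ and by $O(3^{l'-l}k^{-3/2})$ in every other row.

Each question receives $2k$ answers, and all probabilities lie in $[0.1,0.9]$. So the KL divergence between the two transcripts through stage $l$ is at most
$$\sum_{l'\le l}O(9^{l'-l})\cdot2k\cdot\big(k^{-1}+k\cdot k^{-3}\big)=O(1).$$

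By the Bretagnolle–Huber inequality, any test between two equally likely distributions errs with probability at least $e^{-\mathrm{KL}}/4$. Hence on each round of question $(l,i,j)$, the sign of $\hat p_t-\frac12$ differs from $A_l(i,j)$ with probability $\Omega(1)$. When it does, the squared error is at least $1/(100k)$. Averaged over the signs,
$$\mathrm{Err}_T=\Omega(LJk)=\Omega(\sqrt{dTL}),$$
so some choice of signs attains this bound. ∎

## Appendix C. Proof of Theorem 3

It suffices to treat the case
$$T=d^k\ \text{ with }k\ge4,\qquad \mu\le d^{-10}/T,\qquad\text{error }d^{-3}.\tag{4}$$
Indeed, suppose a learner contradicts the theorem, and fix an integer $r\ge\max(4,10/\gamma)$. Padding $d$-dimensional objects with zeros to dimension $d^r$ gives a learner for (4), with exponent $rk$.

### C.1 The reduction

Let $m=d-1$, and let $q$ be the least prime exceeding $d^5T^2$. We may assume that all draws from $\chi$ have modulus at most $m$, since this fails with exponentially small probability. Put $\sigma=(-s,1)\in\mathbb Z^d$, so that $\|\sigma\|_1\le m^2+1\le d^2$. An LWE sample $H$ satisfies $\sigma\cdot H\equiv e\pmod q$.

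Define
$$\beta=\frac1{d^2\sqrt T},\qquad F(\zeta)=\frac{2\zeta}{\zeta^2+1+\mu d^6/\beta^2}.$$
By (4), $\mu d^6/\beta^2\le1$. The function $F$ is odd and $2$-Lipschitz, with $|F(\zeta)|\le\min(1,2/|\zeta|)$. On $[-1,1]$ it satisfies $|F(\zeta)|\ge2|\zeta|/3$.

We also use two bump functions, each zero outside the stated interval:
$$\omega(v)=\cos^2(\pi v)\ \text{ on }[-\tfrac12,\tfrac12],\qquad \phi(\lambda)=c_d\,d\,\sin^2\!\big(\pi d(\lambda-1)\big)\ \text{ on }[1,1+\tfrac1d].$$
The constant $c_d$ makes $\lambda^m\phi(\lambda)$ a probability density. Since $1\le\lambda^m\le \mathrm e$ on the support, we have $c_d\le2$ and $1/\mathrm e\le\int\phi\le1$.

Every triple has $b=\beta e_d/d$ and $c=-b$. One input vector $H\in\mathbb Z_q^d$ produces one head $a$ and one answer $y$, as follows.

1. Draw $\xi$ uniformly from $[0,1)^d$. Let $z\in[-\frac12,\frac12)^d$ be $(H+\xi)/q$ reduced modulo 1.
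2. Draw $\lambda$ with density $\lambda^m\phi(\lambda)$. Set $u=\lambda z=(\bar u,v)$, where $\bar u\in\mathbb R^m$.
3. If $\bar u\in[-\frac12,\frac12]^m$, accept with probability $\omega(v)$. Otherwise reject. On any rejection, output $a=0$ and a fair coin $y$.
4. On acceptance, draw $\zeta$ uniformly from $[-1,1]$ and put $\tilde u=u+\beta\zeta e_d$. Output $a=\tilde u/d$ and a bit $y$ with *bias* $\mathbf E[2y-1]=F(\zeta)$.

The procedure does not use $s$, and all objects lie in the unit ball. The hidden metric is $W^*=\sigma\sigma^T/d^4\preceq I$. Under this metric, $\delta_{ab},\delta_{ac}=(\sigma\cdot\tilde u\mp\beta)^2/d^6$, so (1) becomes
$$2p^a_{bc}-1=F(\sigma\cdot\tilde u/\beta).\tag{5}$$
In particular, the fair coin is the correct answer distribution for $a=0$.

We describe the reduction over the reals. Working with polynomially many bits changes all the estimates below by exponentially small amounts, since the density of accepted $\tilde u$ and the Lipschitz constant of (5) are polynomially bounded.

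### C.2 Analysis

For finite measures, let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathsf H$ is a metric, and $\mathsf H^2$ is jointly convex and subadditive under sums of measures. For probability measures, $\mathrm{TV}(P^{\otimes T},Q^{\otimes T})\le\sqrt T\,\mathsf H(P,Q)$.

The first lemma says that step 4 reveals almost nothing about $y$ when $u$ has a smooth density.

**Lemma 2.** *Let $P(\bar u,v)$ be the density of a finite measure, with $\sqrt P$ Lipschitz in $v$, and let $I(P)=\int(\partial_v\sqrt P)^2$. Let $Q_1$ be the measure on $(\tilde u,y)$ obtained by applying step 4 to $P$. Let $Q_2$ be the same measure with $y$ replaced by an independent fair coin. Then $\mathsf H^2(Q_1,Q_2)\le4\beta^2I(P)$.*

*Proof.* By Cauchy–Schwarz, translating $P$ by at most $\beta$ in the last coordinate moves it by at most $\beta^2I(P)$ in $\mathsf H^2$. Let $Q_i'$ be defined like $Q_i$, but with $\tilde u=u$. Conditioning on $\zeta$ and using convexity gives $\mathsf H^2(Q_i,Q_i')\le\beta^2I(P)$. Since $F$ is odd, $Q_1'=Q_2'$. Now apply the triangle inequality. ∎

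**Lemma 3.** *On a uniform input, the output is within total variation $O(\beta)$ of one in which $y$ is a fair coin independent of $a$.*

*Proof.* Here $z$ is uniform on the cube. So the accepted $u$ has density $C\omega(v)$ on $[-\frac12,\frac12]^m\times\mathbb R$, where $C=\int\phi(\lambda)\lambda^{-1}d\lambda\le1$. This density has $I=O(1)$, and Lemma 2 applies. ∎

**Lemma 4.** *For each $s$ with $\|s\|_\infty\le m$, there is a distribution $\mathcal D_s$ on answered triples, following (1) exactly with metric $W^*$, such that:*

*(i) for every $t\ge1$, a sequence of $t$ outputs on LWE inputs with secret $s$ is within total variation*
$$O\big(d\beta\sqrt t+td^2/(q\beta)\big)$$
*of $\mathcal D_s^{\otimes t}$;*

*(ii) $\mathbf E_{\mathcal D_s}(2p^a_{bc}-1)^2\ge1/(75d^2)$.*

*Proof.* **Removing the LWE noise.** The first $m$ coordinates of $z$ are uniform. Also $\sigma\cdot z\equiv(e+\sigma\cdot\xi)/q\pmod 1$, which is within $\theta=d^2/q$ of an integer. Let $z^0\in[-\frac12,\frac12)^d$ agree with $z$ in the first $m$ coordinates and satisfy $\sigma\cdot z^0\in\mathbb Z$. The last coordinates of $z$ and $z^0$ differ by at most $\theta$ modulo 1.

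Fix $z$, $z^0$ and $\lambda$. There are two cases.

- If the difference wraps around, both last coordinates have modulus at least $\frac12-\theta$. Both points are then accepted with probability $O(\theta)$.
- Otherwise the two values of $v$ differ by at most $2\theta$, and the acceptance probabilities differ by $O(\theta)$. Given acceptance, the laws of $(\tilde u,y)$ differ by $O(\theta/\beta)$, because $\beta\zeta$ is uniform on an interval of length $2\beta$ and $F$ is Lipschitz.

So using $z^0$ in place of $z$ costs $O(\theta/\beta)$ in total variation per output. Call the resulting process *ideal*. Define $\mathcal D_s$ by drawing $a$ from the ideal process and then drawing $y$ according to (5).

**Splitting into hyperplanes.** In the ideal process, $(\bar u,\lambda)$ has density $\phi(\lambda)$ on the region $\bar u\in[-\frac12,\frac12]^m$. Given this pair, $v$ is the unique point of $s\cdot\bar u+\lambda\mathbb Z$ in $[-\lambda/2,\lambda/2)$, and $\omega$ vanishes outside that interval. The accepted $u$ therefore has measure $\sum_{j\in\mathbb Z}P_j$, where $P_j$ is the image of
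$$\phi(\lambda)\,\omega(s\cdot\bar u+j\lambda)\,d\bar u\,d\lambda\qquad\text{under}\qquad(\bar u,\lambda)\mapsto(\bar u,\ s\cdot\bar u+j\lambda).$$
On $P_j$ we have $\sigma\cdot u=j\lambda$. Since $|\sigma\cdot u|\le d^2/2$, only indices $|j|\le d^2$ occur.

**The central hyperplane.** On $P_0$ we have $\sigma\cdot\tilde u=\beta\zeta$. So the bias $F(\zeta)$ used in step 4 equals the model bias (5) exactly.

For uniform $\bar u$, the variable $s\cdot\bar u$ is symmetric and unimodal, with modulus at most $d^2/2$. It therefore lies in $[-\frac14,\frac14]$ with probability at least $1/(2d^2)$, and $\omega\ge\frac12$ on that interval. Thus $P_0$ has mass at least $1/(4\mathrm e d^2)$. Since $\mathbf EF(\zeta)^2\ge4/27$, claim (ii) follows.

**The other hyperplanes.** For $j\ne0$, change variables from $\lambda$ to $v$. This shows that $P_j$ has density
$$P_j(\bar u,v)=\frac1{|j|}\,\phi\Big(\frac{v-s\cdot\bar u}{j}\Big)\,\omega(v),\qquad \bar u\in[-\tfrac12,\tfrac12]^m .$$
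Both $\sqrt\phi$ and $\sqrt\omega$ are Lipschitz on $\mathbb R$, with $|(\sqrt\phi)'|^2\le2\pi^2d^3$ and $|(\sqrt\omega)'|\le\pi$. The support of $\phi$ has length $1/d$. Hence
$$I(P_j)\le\frac2{j^2}\int\big((\sqrt\phi)'\big)^2+2\pi^2\int\phi=O\Big(\frac{d^2}{j^2}+1\Big).$$
Summing over $1\le|j|\le d^2$ gives $\sum_{j\ne0}I(P_j)=O(d^2)$.

By Lemma 2 and subadditivity, replacing the answers on these components by fair coins costs $O(d^2\beta^2)$ in $\mathsf H^2$. On the same components $|\sigma\cdot\tilde u|\ge1-\beta\ge\frac12$, so the model bias (5) has modulus at most $4\beta$. Replacing the fair coins by model answers therefore costs a further $O(\beta^2)$.

The rejected part and $P_0$ already agree with $\mathcal D_s$. So one ideal output is within $O(d\beta)$ of $\mathcal D_s$ in $\mathsf H$, and (i) follows. ∎

### C.3 Proof

Suppose a polynomial-time learner achieves (4). We impose its time bound on all inputs and clip its predictions to $[0,1]$.

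Given an input stream, produce $T$ answered triples and pass them to the learner. With its random bits fixed, the learner now defines a function $\hat p(a)$. Use $d^5$ further outputs to estimate
$$Z=\mathbf E\big[(2y-1)(2\hat p(a)-1)\big].$$
Declare "LWE" if the estimate exceeds $1/(300d^2)$. By Chebyshev's inequality, the estimation error is $o(d^{-2})$ with probability $1-o(1)$.

On a uniform stream, Lemma 3 gives $|Z|=O(\beta)=O(d^{-4})$, whatever $\hat p$ is.

On an LWE stream, Lemma 4(i) puts the training set within total variation $O(1/d)$ of $\mathcal D_s^{\otimes T}$. Let $\|\cdot\|$ be the norm of $L^2(\mathcal D_s)$, and let $p$ be the true probability. By Markov's inequality, $\|\hat p-p\|^2\le d^{-5/2}$ with probability $1-o(1)$. In that event, for large $d$, Cauchy–Schwarz and Lemma 4(ii) give
$$\mathbf E_{\mathcal D_s}\big[(2y-1)(2\hat p-1)\big]\ \ge\ \|2p-1\|^2-2\|2p-1\|\,\|\hat p-p\|\ \ge\ \frac1{150d^2}.$$
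By Lemma 4(i) with $t=1$, the quantity $Z$ differs from this expectation by $O(d^{-3})$.

The test is therefore correct with probability $1-o(1)$ in both cases. This contradicts the LWE assumption. ∎

## Appendix D. Proof of Theorem 4

**Polynomial time.** We use Online Newton Step (Hazan, Agarwal and Kale, 2007). On a convex set of diameter $D$ in $\mathbb R^N$, with $\tau$-exp-concave losses whose gradients have norm at most $G$, it has regret $O((1/\tau+GD)N\log T)$. We run it on a quadratic surrogate, in the spirit of van Erven and Koolen (2016).

Predict $\hat p_t=p_t=p_t(w_t)$, and give the algorithm the loss
$$h_t(w)=\Big(1+\frac{g_t\cdot w}4\Big)^2,\qquad g_t=(y_t-p_t)\big(p_tx_t'-(1-p_t)x_t\big).$$
Here $g_t\cdot w=(y_t-p_t)\,S_t(w)\,(p_t-p_t(w))\in[-2,2]$, so $h_t$ is $\frac29$-exp-concave. In the feature model $G\le1$, $D=\sqrt d$ and $N=d^2+1$. The regret is thus $O(d^{5/2}\log T)$.

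We have $h_t(w_t)=1$. Write $S=S_t(w^*)\in[2\alpha,2]$ and $\Delta_t=f_t-p_t$. Then
$$\mathbf E_th_t(w^*)\le1-\frac{S\Delta_t^2}2+\frac{S^2\Delta_t^2}{16}\le1-\frac{3\alpha}4\Delta_t^2 .$$
Summing over $t$ gives $\mathrm{Err}_T=O(\alpha^{-1}d^{5/2}\log T)$, and $\alpha=\mu/5$.

**Unbounded time.** The set $\{0\preceq W\preceq I\}$ has a $(\mu/T)$-net in operator norm with at most $(3T/\mu)^{d^2}$ points. Moving $W^*$ to its nearest net point changes each $\mu+\delta_{ab}$ by a factor of at most $1+4/T$. It therefore changes the total log-loss by at most $8$. The Bayesian mixture with a uniform prior on the net has log-loss exceeding that of any net point by at most the logarithm of the net's size. ∎
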